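# Nyström Kernel Mean Embeddings: Sharp Error Bounds for Every Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nyström estimator of a kernel mean embedding projects the empirical embedding of $n$ samples onto the span of $m$ uniformly chosen landmarks. Its known guarantees for general distributions depend on the spectrum of the covariance operator. We prove a stronger bound, in which the effective dimension is replaced by a sum of squared leave-one-out distances. With a matching lower bound, this determines the worst-case error over distributions for every bounded kernel, up to universal constants and jointly in $n$, $m$ and the confidence level. For Sobolev kernels of order $s$ and arbitrary distributions on a bounded subset of $\mathbb R^d$, the subsampling error improves from $m^{-1+d/(4s)}$ to the optimal $m^{-\min(1,s/d)}$. We also show that, in the worst case, uniform landmarks match the best possible subsampling scheme at every polynomial rate slower than $1/m$.

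## 1. Introduction

A kernel mean embedding summarizes a probability distribution by the average of its features in a Hilbert space (Smola et al. 2007). The empirical version involves all $n$ samples, which makes it expensive to store and to compare. Chatalic et al. (2022) proposed projecting it onto the span of $m$ random landmarks. When the effective dimension grows like $\lambda^{-\gamma}$, their main theorem preserves the $n^{-1/2}$ rate with about $n^{1/(2-\gamma)}$ landmarks.

This exponent cannot be lowered from knowledge of one spectrum alone, because a kernel with orthonormal features attains it. In applications, however, the kernel is known and only the distribution is unknown. It is therefore natural to ask how many landmarks a *given* kernel requires.

We answer this question for every bounded kernel. The relevant quantity measures how far each feature vector in a sample lies from the span of the others. Our upper bound in terms of this quantity implies the theorem of Chatalic et al., up to a universal constant and under the same assumptions. It is matched by a lower bound for each kernel separately. For Sobolev kernels, where $\gamma=d/(2s)$, the gain is polynomial: of order $n^{\max(\gamma,1/2)}$ landmarks are necessary and sufficient, with no assumption on the distribution other than bounded support.

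Section 2 states the problem and reviews earlier work, and Section 3 recalls the estimator. The main results are in Section 4. Section 5 applies them to the comparison of subsampling schemes and to the maximum mean discrepancy.

## 2. Mean embeddings estimation

Let $\phi:\mathcal X\to\mathcal H$ be a feature map into a Hilbert space, with kernel $\kappa(x,y)=\langle\phi(x),\phi(y)\rangle$. For $f\in\mathcal H$ we write $f(x)=\langle f,\phi(x)\rangle$. Given i.i.d. samples $X_1,\dots,X_n$ from a distribution $\rho$, the mean embedding and its empirical estimator are
$$\mu=\mu(\rho)=\int\phi\,d\rho,\qquad \hat\mu=\frac1n\sum_{i=1}^n\phi(X_i).$$

### 2.1. Problem

For an estimator $\hat\mu_m$ supported on $m$ of the samples, we seek a bound on $\|\mu-\hat\mu_m\|$ that adapts to $\rho$. For each fixed feature map, the bound should also give the correct order of the worst-case error at confidence $1-\delta$,
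$$\mathcal R(n,m,\delta)=\inf\Big\{t\ge0:\ \sup_\rho\Pr\big[\|\mu-\hat\mu_m\|>t\big]\le\delta\Big\}.$$

### 2.2. Related work

**Spectral bounds.** Suppose $\|\phi\|\le K$, and let $\mathcal N$ be the effective dimension defined in Section 4.1. Theorem 4.1 of Chatalic et al. (2022) states that, for $m$ large enough and with probability at least $1-\delta$,
$$\|\mu-\hat\mu_m\|\le\frac{c_1}{\sqrt n}+\frac{c_2}{m}+\frac{c_3\sqrt{\log(m/\delta)}}{m}\sqrt{\mathcal N\Big(\frac{12K^2\log(m/\delta)}{m}\Big)}.\tag{1}$$
Here $c_1,c_3$ are of order $K\sqrt{\log(6/\delta)}$ and $c_2$ is of order $K\log(6/\delta)$. If $\mathcal N(\lambda)\lesssim\lambda^{-\gamma}$, the last term is $m^{-1+\gamma/2}$ up to logarithms.

Chatalic et al. (2025) keep this exponent for uniform sampling. With leverage scores they reach $m^{-1/(2\gamma)}$ up to logarithms. Bach (2017) and Neumayer et al. (2026) also use adapted sampling densities. Hayakawa et al. (2023) and Hayakawa (2026) give spectral bounds for Nyström approximation and positive quadrature from i.i.d. points.

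**Regular distributions.** For Sobolev spaces and Lebesgue measure on a bounded convex domain, i.i.d. points attain the rate $m^{-s/d}$ (Krieg and Sonnleitner 2024). Bandoni et al. (2026) obtain it up to logarithms for sampling densities satisfying doubling and integrability conditions. These results do not cover arbitrary distributions.

**Other tools.** Thinning methods select equally weighted points (Dwivedi and Mackey 2024), and Section 5 compares the Nyström estimator with the best such selection. The distance from a feature vector to the span of others is the classical power function (Wendland 2004). Related distances appear in the leave-one-out bounds of Vapnik and Chapelle (2000). To our knowledge, neither the characterization for each kernel nor the Sobolev rates for uniform landmarks and arbitrary distributions were known.

## 3. The Nyström estimator

We use the estimator of Chatalic et al. (2022) unchanged. Draw $m\le n$ indices uniformly from $\{1,\dots,n\}$, with or without replacement and independently of the data. The corresponding samples $\tilde X_1,\dots,\tilde X_m$ are the landmarks. Let $\mathcal H_m$ be the span of their features and $P_m$ the orthogonal projection onto it. Then
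$$\hat\mu_m=P_m\hat\mu=\sum_{j=1}^m\alpha_j\phi(\tilde X_j),\qquad \alpha=\tfrac1nK_m^+K_{mn}1_n,$$
where $K_m=(\kappa(\tilde X_i,\tilde X_j))_{ij}$ and $K_{mn}=(\kappa(\tilde X_i,X_j))_{ij}$. The cost is $O(nm)$ kernel evaluations and $O(nm+m^3)$ arithmetic operations.

## 4. Theoretical analysis

### 4.1. Setting and notations

The space $\mathcal X$ is measurable with measurable singletons, $\mathcal H$ is real and separable, and $\phi$ is measurable. The following assumption is in force throughout.

**Assumption 4.1.** *For some $K<\infty$, we have $\|\phi(x)\|\le K$ for all $x\in\mathcal X$.*

The covariance operator $C=\int\phi\otimes\phi\,d\rho$ has eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$, and the effective dimension is $\mathcal N(\lambda)=\sum_i\sigma_i/(\sigma_i+\lambda)$. We use two refinements of $K$:
$$\Delta=\sup_{x,y}\|\phi(x)-\phi(y)\|\le2K,\qquad D=\sup_{x,y}\operatorname{dist}\big(\phi(x),\mathbb R\phi(y)\big)\le K.$$

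For points $x_0,x_1,\dots,x_k$, not necessarily distinct, define the *leave-one-out distances*
$$\begin{aligned}\ell_j&=\operatorname{dist}\big(\phi(x_j),\operatorname{span}\{\phi(x_i):0\le i\le k,\ i\ne j\}\big)\\&=\max\{f(x_j):\|f\|\le1,\ f(x_i)=0\text{ for all }i\ne j\}.\end{aligned}\tag{2}$$
If the Gram matrix $G$ of the points is invertible, then $\ell_j^{-2}=(G^{-1})_{jj}$. The *leave-one-out capacities* of $\rho$ and of the kernel are
$$\Lambda_k(\rho)=\mathbf E_{x_0,\dots,x_k\ \text{i.i.d.}\sim\rho}\sum_{j=1}^k\ell_j^2,\qquad \Lambda_k^*=\sup_{x_0,\dots,x_k\in\mathcal X}\sum_{j=1}^k\ell_j^2 .$$
Clearly $\Lambda_k(\rho)\le\Lambda_k^*$ and $\Lambda_1^*=D^2$. Appending a copy of $x_0$ shows that $\Lambda_k^*$ is nondecreasing in $k$.

For a finite-dimensional subspace $V$, let $P_V$ be its orthogonal projection, $P_V^\perp=I-P_V$, and $\tau(V)=\int\|P_V^\perp\phi\|^2d\rho$. By exchangeability, for $Z_1,\dots,Z_k$ i.i.d. from $\rho$,
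$$\Lambda_k(\rho)=k\,\mathbf E\,\tau\big(\operatorname{span}\{\phi(Z_1),\dots,\phi(Z_k)\}\big).\tag{3}$$

### 4.2. Error decomposition

We separate the statistical error from the mass that a function can keep while vanishing at all landmarks.

**Lemma 4.1.** *Almost surely,*
$$\|\mu-\hat\mu_m\|\le\|\mu-\hat\mu\|+\sup\Big\{\int|f|\,d\rho:\ \|f\|\le1,\ f\perp\mathcal H_m\Big\}.$$

*Proof.* Write $\mu-\hat\mu_m=P_m(\mu-\hat\mu)+(I-P_m)\mu$. The norm of the second term is the supremum of $\langle f,\mu\rangle=\int f\,d\rho$ over the displayed set. □

The supremum will be bounded without using the covariance operator as a preconditioner. This is what allows the result to go beyond the spectrum.

### 4.3. Main result

**Theorem 4.1.** *Let $16\le m\le n$ and $\delta\in(0,1)$. Set $k=\lfloor m/16\rfloor$ and $L=\log(6/\delta)$. For every distribution $\rho$, with probability at least $1-\delta$,*
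$$\|\mu-\hat\mu_m\|\le\Delta\sqrt{\frac{2L}{n}}+\frac{18DL}{k}+\frac{10\sqrt{\Lambda_k(\rho)}}{k}.$$
*Moreover, $\Lambda_k(\rho)\le\min\{\Lambda_k^*,\ 4K^2\mathcal N(K^2/k)\}$.*

We have $m/32\le k\le m$, and $\mathcal N(\lambda)\le a\,\mathcal N(a\lambda)$ for $a\ge1$. Taking $a=12\log(m/\delta)$ shows that Theorem 4.1 implies (1) up to a universal constant, which we have not optimized.

The capacity can be far smaller than the effective dimension. For the Laplace kernel and the uniform distribution on $[0,1]$, $\mathcal N(1/k)$ is of order $\sqrt k$, whereas $\Lambda_k^*$ is bounded by Corollary 4.2. The next theorem shows that no further worst-case improvement is possible, whatever the kernel.

**Theorem 4.2 (Optimality for every kernel).** *Let $16\le m\le n$ and $e^{-m}\le\delta<1/32$. For every bounded feature map, with universal implied constants,*
$$\mathcal R(n,m,\delta)\asymp\Delta\sqrt{\frac{\log(1/\delta)}{n}}+\frac{D\log(1/\delta)}{m}+\frac{\sqrt{\Lambda_m^*}}{m}.$$
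*The lower bound holds for every estimator with values in $\mathcal H_m$.*

The capacity also describes each individual distribution. Up to a factor two in $m$, it gives the best bound on the compression error that does not depend on $n$.

**Proposition 4.1.** *Let $m$ be even and sample without replacement. For every $\rho$,*
$$\frac{\Lambda_m(\rho)}{4m^2}\le\sup_{n\ge m}\mathbf E\|\hat\mu-\hat\mu_m\|^2\le\frac{4\Lambda_{m/2}(\rho)}{m^2}.$$

### 4.4. Rates

In this subsection $\delta<1/32$ is fixed, $m$ is large enough, and implied constants do not depend on $n$, $m$ or $\rho$.

**Corollary 4.1.** *Let $\gamma\in(0,1]$. Suppose that $\mathcal N(\lambda)\le c\lambda^{-\gamma}$ for all $\lambda>0$ and all distributions on $\mathcal X$, with the same $c$. Then*
$$\Lambda_m^*\le(2c)^{1/\gamma}\sum_{j=1}^mj^{1-1/\gamma}.$$
*Hence the rate $n^{-1/2}$ is reached with $m\asymp n^{\max(\gamma,1/2)}$ if $\gamma\ne1/2$, and with $m\asymp\sqrt{n\log n}$ if $\gamma=1/2$.*

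Effective-dimension bounds that are uniform over distributions hold for the usual smooth kernels on bounded domains (see Janz et al. 2026). The uniformity cannot be dropped. For orthonormal features on $\mathbb N$ with masses $p_i\propto i^{-1/\gamma}$, $\gamma<1$, the mean squared error is at least $\sum_ip_i^2(1-p_i)^m\gtrsim m^{\gamma-2}$.

For Sobolev kernels, a geometric argument gives the exact order, including at $\gamma=1/2$.

**Corollary 4.2.** *Let $\phi$ be the canonical feature map of one of the following kernels on $\mathbb R^d$:*

- *a kernel whose RKHS is $H^s(\mathbb R^d)$, $s>d/2$, with an equivalent norm, such as a Matérn kernel, in which case set $\beta=\max(2-2s/d,0)$;*
- *a Gaussian kernel, in which case set $\beta=0$.*

*(a) If $\mathcal X\subset\mathbb R^d$ is bounded with nonempty interior, then $\Lambda_m^*\asymp m^\beta$ and*
$$\mathcal R(n,m,\delta)\asymp n^{-1/2}+m^{-1+\beta/2}.$$
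*In the Sobolev case the last term is $m^{-\min(1,s/d)}$.*

*(b) Let $\mathcal X=\mathbb R^d$ and $p>0$, and assume that $\theta=d/(d+p)$ differs from $\beta$. Restrict the supremum defining $\mathcal R$ to distributions with $\rho(\|x\|>t)\le t^{-p}$ for all $t\ge1$. Then*
$$\mathcal R(n,m,\delta)\asymp n^{-1/2}+m^{-1+\max(\beta,\theta)/2}.$$

For arbitrary distributions on a bounded domain, the following numbers of uniform landmarks preserve the rate $n^{-1/2}$.

| Kernel | Sufficient by (1) | Necessary and sufficient |
|---|---|---|
| Sobolev, $d/2<s<d$ | $n^{2s/(4s-d)}\log n$ | $n^{d/(2s)}$ |
| Sobolev, $s=d$ | $n^{2/3}\log n$ | $\sqrt n$ |
| Sobolev, $s>d$ | $n^{2s/(4s-d)}\log n$ | $\sqrt n$ |
| Gaussian | $\sqrt n\,\mathrm{polylog}\,n$ | $\sqrt n$ |

When $s\le d$, uniform sampling thus attains the exponent that Chatalic et al. (2025) obtain with leverage scores. This range includes the Laplace kernel in every dimension.

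## 5. Applications: subsampling schemes and the maximum mean discrepancy

**Comparison with the best subsample.** Chatalic et al. (2022) asked what can be gained from other sampling strategies. We compare uniform sampling with two oracles, which choose the best equally weighted subsample and the best freely weighted subsample:
$$\mathcal E_m^{\rm eq}=\sup_\rho\min_{y_1,\dots,y_m}\Big\|\mu-\frac1m\sum_i\phi(y_i)\Big\|,\qquad \mathcal E_m^{\rm opt}=\sup_\rho\min_{y_1,\dots,y_m}\operatorname{dist}\big(\mu,\operatorname{span}_i\phi(y_i)\big).$$
Here $\rho$ ranges over finitely supported distributions and the $y_i$ over the support of $\rho$.

**Theorem 5.1.** *For every bounded feature map and every $m\ge1$,*
$$\frac{\sqrt{\Lambda_m^*}}{m}\le\sqrt{2\pi e}\;\mathcal E_m^{\rm eq},\qquad \Lambda_m^*\le D^2+256\pi e\sum_{1\le q\le m/2}q\,(\mathcal E_q^{\rm opt})^2 .$$

Fix the confidence level and recall that $D^2\le\Lambda_m^*$. The first inequality gives $\mathcal R\lesssim\Delta n^{-1/2}+\mathcal E_m^{\rm eq}$. So for every kernel, the worst-case subsampling error of the Nyström estimator is at most a constant times that of any thinning method.

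By the second inequality, if $\mathcal E_q^{\rm opt}=O(q^{-a})$ with $0<a<1$, then $\mathcal R=O(n^{-1/2}+m^{-a})$. Leverage scores, greedy selection and determinantal sampling can therefore improve the worst-case exponent only for kernels that admit rates faster than $1/m$.

**Maximum mean discrepancy.** Let $\hat\mu_m^{(1)}$ and $\hat\mu_m^{(2)}$ be Nyström estimators built from $n$ samples of $\rho_1$ and of $\rho_2$. The triangle inequality, Theorem 4.1 and a union bound give, with probability at least $1-2\delta$,
$$\Big|\|\mu(\rho_1)-\mu(\rho_2)\|-\|\hat\mu_m^{(1)}-\hat\mu_m^{(2)}\|\Big|\le\sum_{i=1,2}\Big(\Delta\sqrt{\frac{2L}n}+\frac{18DL+10\sqrt{\Lambda_k(\rho_i)}}{k}\Big).$$
The subsample sizes of Section 4.4 therefore suffice to estimate this distance at the rate $n^{-1/2}$.

## 6. Conclusion

The leave-one-out capacity determines the worst-case error of the Nyström mean embedding for every bounded kernel. For Matérn kernels it yields polynomially smaller subsample sizes than the effective dimension does. Theorem 4.2 concerns the worst distribution, and particular distributions can be easier, as Lebesgue measure is when $s>d$. Characterizing $\|\mu-\hat\mu_m\|$ for each individual distribution remains open.

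## Structure of the Appendix

Appendix A proves Theorem 4.1, and Appendix B proves Theorem 4.2 and Proposition 4.1. The corollaries are proved in Appendix C and Theorem 5.1 in Appendix D. Appendix E collects the concentration inequalities.

## A. Proof of the main result

If $D=0$, the capacities and the supremum in Lemma 4.1 vanish, and only the bound on $\|\mu-\hat\mu\|$ in Section A.3 is needed. We therefore assume $D>0$.

### A.1. A deterministic bound

The following comparison of Gram–Schmidt residuals with a fixed subspace is in the spirit of DeVore et al. (2013).

**Lemma A.1.** *Let $V$ and $W$ be finite-dimensional subspaces, with $V$ containing some feature vector. For $y_1,\dots,y_k\in\mathcal X$, set $U_i=V+\operatorname{span}\{\phi(y_1),\dots,\phi(y_i)\}$ and $a_i=\operatorname{dist}(\phi(y_i),U_{i-1})$. Then*
$$\sum_ia_i^2\le2D^2\dim W+2\sum_i\operatorname{dist}(\phi(y_i),V+W)^2 .$$

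*Proof.* Replacing $W$ by $P_V^\perp W$, we may assume $W\perp V$. Then $\|P_W\phi(y)\|\le\|P_V^\perp\phi(y)\|\le D$ for all $y$. For $a_i>0$, let $u_i=P_{U_{i-1}}^\perp\phi(y_i)/a_i$. These vectors are orthonormal and orthogonal to $V$, so
$$a_i=\langle u_i,P_W\phi(y_i)\rangle+\langle u_i,P_{V+W}^\perp\phi(y_i)\rangle\le D\|P_Wu_i\|+\operatorname{dist}(\phi(y_i),V+W).$$
Square, sum, and use $\sum_i\|P_Wu_i\|^2\le\dim W$. □

### A.2. Independent landmarks

**Lemma A.2.** *Let $Z_1,\dots,Z_{4k}$ be i.i.d. from $\rho$ and let $L\ge1$. With probability at least $1-4e^{-L}$, every $f$ with $\|f\|\le1$ that vanishes at all the $Z_i$ satisfies*
$$\int|f|\,d\rho\le\frac{10\sqrt{\Lambda_k(\rho)}+18DL}{k}.$$

*Proof.* Let $V_1$ and $V_2$ be the spans of the first $2k$ and the first $3k$ feature vectors.

*Step 1: $V_1$ is accurate except in a few directions.* Define
$$\Psi(V)=\min_W\big\{D^2\dim W+k\,\tau(V+W)\big\},$$
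where $W$ ranges over finite-dimensional subspaces. By Ky Fan's principle, the minimum is attained by the span of the eigenvectors of $P_V^\perp CP_V^\perp$ with eigenvalue above $D^2/k$. It equals $\operatorname{tr}\min(D^2,kP_V^\perp CP_V^\perp)$, so it depends measurably on vectors spanning $V$.

From the definition, $\Psi(V)\le k\tau(V)$ and, for every vector $v$,
$$\Psi(V)-D^2\le\Psi(V+\mathbb Rv)\le\Psi(V).$$
Hence $F(z_1,\dots,z_k)=D^{-2}\Psi(\operatorname{span}_i\phi(z_i))$ changes by at most $1$ when one argument changes. By (3), its mean is at most $\Lambda_k(\rho)/D^2$. Also $\Psi(V_1)\le D^2F(y)$ whenever $y_i\in\{Z_i,Z_{k+i}\}$ for all $i$. Lemma E.1 gives, with probability at least $1-e^{-L}$,
$$\Psi(V_1)\le\Lambda_k(\rho)+D^2L.\tag{4}$$

*Step 2: the next $k$ points handle these directions.* Condition on $Z_1,\dots,Z_{2k}$ and let $W$ attain $\Psi(V_1)$. Use the notation of Lemma A.1 with $V=V_1$ and $y_i=Z_{2k+i}$, and put $b_i=\operatorname{dist}(\phi(y_i),V_1+W)$.

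Both $a_i^2$ and $b_i^2$ lie in $[0,D^2]$. Given the earlier points, their means are $\tau(U_{i-1})\ge\tau(V_2)$ and $\tau(V_1+W)$ respectively. By Lemma E.2, with probability at least $1-2e^{-L}$,
$$(1-e^{-1})k\tau(V_2)\le\sum_ia_i^2+D^2L,\qquad\sum_ib_i^2\le(e-1)k\tau(V_1+W)+D^2L .$$
With Lemma A.1, these yield $(1-e^{-1})k\tau(V_2)\le2(e-1)\Psi(V_1)+3D^2L$. Together with (4),
$$k\tau(V_2)\le6\Lambda_k(\rho)+11D^2L.\tag{5}$$

*Step 3: the last $k$ points give the $L^1$ bound.* Condition on $Z_1,\dots,Z_{3k}$ and write $Y_i=Z_{3k+i}$. Set $a=2\sqrt{\tau(V_2)/k}$, $b=DL/k$ and $\varepsilon=2a+4b$. Define
$$\mathcal F=\Big\{f\perp V_2:\|f\|\le1,\ \int|f|\,d\rho\le\varepsilon\Big\},\qquad S=\sup_{f\in\mathcal F}\Big(\int|f|\,d\rho-\frac1k\sum_i|f(Y_i)|\Big).$$
By separability, the supremum may be taken over a countable subset. Each $f\in\mathcal F$ satisfies $|f|\le D$, hence $\int f^2d\rho\le D\varepsilon$. With independent random signs $s_i$, Lemma E.3(a) gives
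$$\mathbf ES\le\frac2k\,\mathbf E\Big\|\sum_is_iP_{V_2}^\perp\phi(Y_i)\Big\|\le a .$$
By Lemma E.3(b) and the inequality $\sqrt{2bu}\le u/4+2b$, with probability at least $1-e^{-L}$,
$$S\le a+\sqrt{2b(\varepsilon+2a)}+\frac b3\le2a+\frac{10b}3<\varepsilon .$$

On this event, suppose that $\|f\|\le1$, that $f$ vanishes at all the $Z_i$, and that $\int|f|\,d\rho\ge\varepsilon$. Scaling $f$ down until the integral equals $\varepsilon$ produces an element of $\mathcal F$ that forces $S\ge\varepsilon$, a contradiction. Finally, (5) and $L\ge1$ give
$$k\varepsilon\le4\sqrt{6\Lambda_k(\rho)+11D^2L}+4DL\le10\sqrt{\Lambda_k(\rho)}+18DL.\qquad\square$$

### A.3. Proof of Theorem 4.1

Changing one sample changes $\|\mu-\hat\mu\|$ by at most $\Delta/n$, and $\mathbf E\|\mu-\hat\mu\|^2\le\Delta^2/(2n)$. By McDiarmid's inequality, with probability at least $1-e^{-L}$,
$$\|\mu-\hat\mu\|\le\frac{\Delta(1+\sqrt L)}{\sqrt{2n}}\le\Delta\sqrt{\frac{2L}n}.$$

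The supremum in Lemma 4.1 is always at most $D$, so we may assume $L\le k$. If fewer than $4k$ distinct indices are drawn, then at least $3m/4$ draws repeat an index while fewer than $4k\le n/4$ indices have been seen. Each draw does so with conditional probability at most $1/4$. A union bound over sets of draws bounds the probability of this event by $2^m4^{-3m/4}\le e^{-k}\le e^{-L}$.

Otherwise, conditionally on the indices, the landmarks contain $4k$ i.i.d. samples from $\rho$, and Lemma A.2 applies. Lemma 4.1 then gives the claimed bound, with total failure probability at most $6e^{-L}=\delta$.

It remains to compare $\Lambda_k(\rho)$ with $\mathcal N$. Apply Lemma A.1 with $V=\mathbb R\phi(x_0)$, $y_j=x_j$, and $W$ spanned by the eigenvectors of $C$ with $k\sigma_i>K^2$. Since $\ell_j\le a_j$, taking expectations gives
$$\Lambda_k(\rho)\le2\sum_i\min(K^2,k\sigma_i)\le4K^2\mathcal N(K^2/k).\qquad\square$$

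## B. Proofs of optimality

**Lemma B.1.** *Let $r\le m$, fix $x_0,\dots,x_r$, and put $\Sigma=\sum_{j=1}^r\ell_j^2$. For $\epsilon\in\{0,1\}^r$, define*
$$\rho_\epsilon=\delta_{x_0}+\frac1{2m}\sum_{j=1}^r\epsilon_j(\delta_{x_j}-\delta_{x_0}).$$
*For some $\epsilon$, under $\rho_\epsilon$, we have $\operatorname{dist}(\mu,\mathcal H_m)\ge\sqrt\Sigma/(16m)$ with probability at least $1/32$.*

*Proof.* Assume $\Sigma>0$ and draw $\epsilon$ uniformly. Independently, give the data points i.i.d. labels, equal to each $j\in\{1,\dots,r\}$ with probability $1/(2m)$ and to $0$ otherwise. A point is set to $x_j$ if its label is $j\ge1$ and $\epsilon_j=1$, and to $x_0$ in all other cases. Given $\epsilon$, the data are then i.i.d. from $\rho_\epsilon$.

Let $U\subset\{1,\dots,r\}$ be the set of labels carried by no landmark. It is independent of $\epsilon$, and $\Pr[j\notin U]\le1/2$. By Markov's inequality, $\sum_{j\in U}\ell_j^2\ge\Sigma/4$ with probability at least $1/3$. Condition on such a $U$.

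The space $\mathcal H_m$ is contained in $V=\operatorname{span}\{\phi(x_j):0\le j\le r,\ j\notin U\}$. For $j\in U$, the vector $v_j=P_V^\perp\phi(x_j)$ has norm at least $\ell_j$. Moreover,
$$P_V^\perp\mu=\frac{v+w}{4m},\qquad v=\sum_{j\in U}v_j,\qquad w=\sum_{j\in U}(2\epsilon_j-1)v_j .$$
We have $\mathbf E\|w\|^2\ge\Sigma/4$ and $\mathbf E\|w\|^4\le3(\mathbf E\|w\|^2)^2$. The Paley–Zygmund inequality gives $\Pr[\|w\|\ge\sqrt\Sigma/4]\ge3/16$.

Since $w$ is symmetric and $\max_\pm\|v\pm w\|\ge\|w\|$, we get $\|v+w\|\ge\sqrt\Sigma/4$ with conditional probability at least $3/32$. The event in the statement thus has probability at least $1/32$ on average over $\epsilon$, hence for some $\epsilon$. □

*Proof of Theorem 4.2.* The upper bound follows from Theorem 4.1, since $k\ge m/32$ and $\Lambda_k(\rho)\le\Lambda_m^*$. For the lower bound, consider any estimator with values in $\mathcal H_m$ and put $L=\log(1/\delta)\le m$. We treat the three terms separately, using $1-u\ge4^{-u}$ on $[0,1/2]$.

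Lemma B.1 gives $\mathcal R\ge\sqrt{\Lambda_m^*}/(16m)$.

Next take $\rho=u\delta_x+(1-u)\delta_y$ with $u=L/(2m)$. All landmarks equal $y$ with probability at least $(1-u)^m\ge2^{-L}>\delta$. The error is then at least $u\operatorname{dist}(\phi(x),\mathbb R\phi(y))$. Taking the supremum over $x,y$ gives $\mathcal R\ge DL/(2m)$.

The remaining term follows from the standard two-point method, used for mean embeddings by Tolstikhin et al. (2017). Let $\eta=\frac14\sqrt{L/n}$ and $\rho_\pm=(\frac12\pm\eta)\delta_x+(\frac12\mp\eta)\delta_y$ with $x\neq y$. The two embeddings are $2\eta\|\phi(x)-\phi(y)\|$ apart. By Cauchy–Schwarz, the laws $Q_\pm$ of the data satisfy
$$\sum\min(Q_+,Q_-)\ge\frac12\Big(\sum\sqrt{Q_+Q_-}\Big)^2=\frac12(1-4\eta^2)^n\ge\frac{\sqrt\delta}2 .$$
Under one of the two laws, any estimator therefore errs by at least $\eta\|\phi(x)-\phi(y)\|$ with probability at least $\sqrt\delta/4>\delta$. Hence $\mathcal R\ge\frac\Delta4\sqrt{L/n}$. □

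*Proof of Proposition 4.1.* By symmetry, take the landmarks to be $X_1,\dots,X_m$. For $n=2m$, expanding the square and using (3) gives
$$\mathbf E\|\hat\mu-\hat\mu_m\|^2=\frac{m\,\mathbf E\tau(\mathcal H_m)+m(m-1)\,\mathbf E\|(I-P_m)\mu\|^2}{4m^2}\ge\frac{\Lambda_m(\rho)}{4m^2}.$$

For the upper bound, we subtract an average of landmarks, as in Lemma 4.1 of Chatalic et al. (2022). Let $k=m/2$ and $V=\operatorname{span}_{i\le k}\phi(X_i)$. Let $A$ and $B$ be the averages of $P_V^\perp\phi(X_i)$ over $k<i\le n$ and over $k<i\le m$. Since $B\in\mathcal H_m$,
$$\hat\mu-\hat\mu_m=\frac{n-k}n(I-P_m)(A-B).$$
Given $V$, we have $\mathbf E\|A-B\|^2\le(\frac1k-\frac1{n-k})\tau(V)\le\tau(V)/k$. Equation (3) concludes the proof. □

## C. Proofs of the rates

**Lemma C.1.** *Suppose that $j$ points of a configuration have leave-one-out distances at least $\ell>0$. Then the uniform distribution on these points satisfies $\mathcal N(\ell^2/j)\ge j/2$.*

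*Proof.* Deleting the other points can only increase the distances. So the Gram matrix $G$ of the $j$ points is invertible, with $\operatorname{tr}G^{-1}\le j/\ell^2$. If its eigenvalues are $g_i$, the nonzero eigenvalues of $C$ are $g_i/j$. By convexity,
$$\mathcal N(\ell^2/j)=\sum_{i=1}^j\frac1{1+\ell^2/g_i}\ge\frac{j}{1+\ell^2\operatorname{tr}(G^{-1})/j}\ge\frac j2.\qquad\square$$

*Proof of Corollary 4.1.* Order the points so that $\ell_1\ge\dots\ge\ell_m$. If $\ell_j>0$, Lemma C.1 gives $j/2\le c(\ell_j^2/j)^{-\gamma}$, that is, $\ell_j^2\le(2c)^{1/\gamma}j^{1-1/\gamma}$. Sum over $j$ and apply Theorem 4.1. □

The next lemma associates with each point a nearby cube that contains no point. Empty regions also govern the analysis of Krieg and Sonnleitner (2024). All dyadic cubes are half-open.

**Lemma C.2.** *Consider a kernel as in Corollary 4.2 and any finite configuration in $\mathbb R^d$. If a unit dyadic cube contains $N\ge1$ of the points $x_1,\dots,x_k$, the sum of their $\ell_j^2$ is $O(N^\beta)$. The constant depends only on the kernel.*

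*Proof.* The Gaussian RKHS embeds continuously in $H^d(\mathbb R^d)$, so by (2) it suffices to treat the Sobolev case. Let $\nu=s-d/2$ and $q=\lfloor\nu\rfloor$. Let $r$ be the dimension of the space of polynomials of degree at most $q$.

*Local approximation.* Let $Q$ be a cube of side $h\le1$. Split $f=f_0+f_1$, with Fourier transforms supported in $\{|\xi|\le1/h\}$ and its complement. Since $\nu>0$ and $q+1>\nu$, Cauchy–Schwarz gives
$$\|f_1\|_\infty\lesssim h^\nu\|f\|,\qquad\|\partial^\alpha f_0\|_\infty\lesssim h^{\nu-q-1}\|f\|\quad\text{for }|\alpha|=q+1.$$
Let $T_Qf$ be the Taylor polynomial of $f_0$ of degree $q$ at the center of $Q$. For some constant $A\ge K$,
$$\sup_Q|f-T_Qf|\le Ah^\nu\|f\|.\tag{6}$$
The coefficients of $T_Qf$ are bounded linear functionals of $f$. By (6), every $\phi(x)$ with $x\in Q$ lies within $Ah^\nu$ of the span of their $r$ representers. Every distribution on $Q$ therefore has $\sum_{i>r}\sigma_i\le A^2h^{2\nu}$, and so
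$$\mathcal N(\lambda)\le r+A^2h^{2\nu}/\lambda.\tag{7}$$

*A cube for each point.* For each $j$ with $\ell_j>0$, let $Q_j\ni x_j$ be the dyadic cube whose side $h_j<1$ satisfies
$$4Ah_j^\nu\le\ell_j<4A(2h_j)^\nu .$$
Suppose $t$ indices share the same cube, of side $h$. Lemma C.1 with $\ell=4Ah^\nu$, together with (7), gives $t/2\le r+t/16$. Hence $t\le3r$.

*An empty cube inside $Q_j$.* Let $f$ attain the maximum in (2), and put $g=T_{Q_j}f$ and $M=\sup_{Q_j}|g|$. By (6), $|f-g|\le\ell_j/4$ on $Q_j$, so $M\ge3\ell_j/4$. Equivalence of norms on polynomials gives $|\nabla g|\lesssim M/h_j$ on $Q_j$.

There is thus an integer $b\ge2$, depending only on $d$ and $q$, such that $|g|\ge M/2>\ell_j/4$ on some dyadic subcube of side $2^{1-b}h_j$. The function $f$ has no zero there, so this subcube contains no $x_i$ with $i\ne j$. One of its children also avoids $x_j$.

Let $E_j$ be the largest dyadic cube that contains this child and no point of the configuration. Then $Q_j$ is one of the $b$ nearest strict ancestors of $E_j$. Consequently, a given cube equals $E_j$ for at most $3rb$ indices. Distinct cubes $E_j$ are disjoint by maximality. Summing volumes over the points in one unit cube gives
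$$\sum_jh_j^d\le2^{bd}\sum_j\operatorname{vol}(E_j)\le3rb\,2^{bd}.$$

Finally, $\sum_j\ell_j^2\lesssim\sum_jh_j^{2\nu}$. This sum is bounded if $2\nu\ge d$. Otherwise it is $O(N^{1-2\nu/d})$ by Hölder's inequality. Since $1-2\nu/d=2-2s/d$, the lemma follows. □

*Proof of Corollary 4.2.* (a) Finitely many unit cubes cover $\mathcal X$, so Lemma C.2 gives $\Lambda_m^*\lesssim m^\beta$. If $\beta=0$, the reverse bound follows from $\Lambda_m^*\ge D^2>0$.

If $\beta>0$, place $m+1$ points in a ball inside $\mathcal X$, at mutual distances at least $h\asymp m^{-1/d}$. A rescaled smooth bump of height one and radius $h$ has $H^s$ norm $O(h^{-\nu})$. By (2), $\ell_j\gtrsim h^\nu$, so $\Lambda_m^*\gtrsim mh^{2\nu}\asymp m^\beta$. Theorem 4.2 gives the order of $\mathcal R$.

(b) By Lemma C.2 and Jensen's inequality, a unit cube $Q$ contributes $O(\min\{k\rho(Q),(k\rho(Q))^\beta\})$ to $\Lambda_k(\rho)$. Group the cubes into dyadic shells around the origin. Shell $i\ge0$ has $O(2^{id})$ cubes and mass $O(2^{-ip})$. By concavity, it contributes at most a constant times
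$$\min\big\{k2^{-ip},\ k^\beta2^{i(d+p)(\theta-\beta)}\big\}.$$
Use the second bound when $2^i\le k^{1/(d+p)}$ and the first otherwise. Summing the two geometric series gives $\Lambda_k(\rho)\lesssim k^{\max(\beta,\theta)}$, and Theorem 4.1 yields the upper bound.

The class contains all distributions on the unit ball, so (a) gives the lower bound $n^{-1/2}+m^{-1+\beta/2}$. For the remaining term, take $x_0=0$ and let $x_1,\dots,x_r$ be the nonzero integer points of norm at most $R=cm^{1/(d+p)}$. For small $c$ and large $m$, we have $r\asymp m^\theta$, $r\le m$ and $r/(2m)\le R^{-p}$. All the distributions $\rho_\epsilon$ of Lemma B.1 then belong to the class.

The function $x\mapsto\prod_{a=1}^d\sin(\pi x^{(a)})/(\pi x^{(a)})$ equals $1$ at the origin and vanishes at all other integer points. Its Fourier transform is bounded and compactly supported, so its translates have uniformly bounded norm in $\mathcal H$. Hence $\ell_j\gtrsim1$, and Lemma B.1 gives the lower bound $m^{-1+\theta/2}$. □

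## D. Comparison with the best subsample

*Proof of Theorem 5.1.* Fix $x_0,\dots,x_m$. Order $x_1,\dots,x_m$ so that their nonzero leave-one-out distances are $\ell_1\ge\dots\ge\ell_r$. By (2), for each $1\le j\le r$ there is $f_j\in\mathcal H$ with $f_j(x_i)=\mathbf 1_{i=j}$ and $\|f_j\|=1/\ell_j$.

*Equal weights.* The argument is an entropy version of the determinant bound of Lovász et al. (1986). Let $u$ be uniform on $[0,1)^r$, and set
$$\rho_u=\delta_{x_0}+\frac1m\sum_{j\le r}u_j(\delta_{x_j}-\delta_{x_0}).$$
Choose best points $y_1,\dots,y_m$ in its support, breaking ties in a fixed order. The vector $z=m\mu(\rho_u)-\sum_i\phi(y_i)$ satisfies $\|z\|\le m\mathcal E_m^{\rm eq}$, and $\xi_j=\langle f_j,z\rangle$ differs from $u_j$ by an integer.

Fix $q\le r$ and let $\xi=(\xi_1,\dots,\xi_q)$. For every Borel set $B$,
$$\Pr[\xi\in B]\le\operatorname{vol}(B\bmod\mathbb Z^q)\le\operatorname{vol}(B).$$
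So $\xi$ has density at most one, and its differential entropy is nonnegative. Gaussians maximize entropy for given second moments, which gives $\det\mathbf E\xi\xi^\top\ge(2\pi e)^{-q}$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbf E[z\otimes z]$. Eigenvalue interlacing and Hadamard's inequality give
$$\det\mathbf E\xi\xi^\top\le\lambda_1\cdots\lambda_q\,\det(\langle f_i,f_j\rangle)_{i,j\le q}\le\prod_{j\le q}\lambda_j/\ell_j^2 .$$
With $a_j=\ell_j^2/(2\pi e)$, this shows $\sum_{j\le q}\log(\lambda_j/a_j)\ge0$ for every $q\le r$. Since the $a_j$ are nonincreasing, summation by parts yields
$$\sum_{j\le r}(\lambda_j-a_j)\ge\sum_{j\le r}a_j\log(\lambda_j/a_j)\ge0.$$
Hence $\sum_j\ell_j^2\le2\pi e\,\mathbf E\|z\|^2\le2\pi e\,m^2(\mathcal E_m^{\rm eq})^2$.

*Free weights.* Let $2q\le r$ and $t=2q\,\mathcal E_q^{\rm opt}$. For $u\in[0,1]^{2q}$, consider the distribution $\delta_{x_0}+\frac1{2q}\sum_{j\le2q}u_j(\delta_{x_j}-\delta_{x_0})$. Its best approximation on $q$ support points has error vector $z/(2q)$ with $\|z\|\le t$. It leaves unused some set $I\subset\{1,\dots,2q\}$ of size $q$, and $u_j=\langle f_j,z\rangle$ for $j\in I$.

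Thus $(u_j)_{j\in I}$ lies in the ellipsoid $\{(\langle f_j,z\rangle)_{j\in I}:\|z\|\le t\}$. The unit ball of $\mathbb R^q$ has volume at most $(2\pi e/q)^{q/2}$. By Hadamard's inequality, the ellipsoid has volume at most $(t/\ell_{2q})^q(2\pi e/q)^{q/2}$. There are at most $4^q$ sets $I$, and the corresponding cylinders cover $[0,1]^{2q}$. Therefore
$$1\le4^q(t/\ell_{2q})^q(2\pi e/q)^{q/2},\qquad\text{that is,}\qquad\ell_{2q}^2\le128\pi e\,q\,(\mathcal E_q^{\rm opt})^2.$$
Summing over $q$, with $\ell_1\le D$ and $\ell_{2q+1}\le\ell_{2q}$, bounds $\sum_j\ell_j^2$ as claimed. Taking the supremum over configurations completes both parts. □

## E. Concentration inequalities

The first lemma obtains a dimension-free tail by doubling the sample. It is closely related to Talagrand's (1995) control by several points and to the bicriterion inequality of Alon et al. (2024). We give a direct proof.

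**Lemma E.1.** *Let $F:\mathcal X^k\to\mathbb R$ be bounded and measurable, and suppose that changing one argument changes $F$ by at most $1$. Let $Z_1,Z_1',\dots,Z_k,Z_k'$ be i.i.d. For $L>0$, with probability at least $1-e^{-L}$,*
$$\min\{F(y):y_i\in\{Z_i,Z_i'\}\text{ for all }i\}\le\mathbf EF(Z_1,\dots,Z_k)+L.$$

*Proof.* First let $G,G'$ be i.i.d. with values in $[0,1]$. Put $S(t)=\Pr[G>t]$ and $h(t)=\int_0^tS\ge tS(t)$. For $t\in[0,1]$,
$$S(t)\le e^{S(t)-1}\le e^{t(S(t)-1)}\le e^{h(t)-t}.$$
It follows that
$$\mathbf Ee^{\min(G,G')}=1+\int_0^1e^tS(t)^2dt\le1+\int_0^1e^{h(t)}S(t)\,dt=e^{\mathbf EG}.\tag{8}$$
By translation, (8) holds for variables in any interval of length one.

Let $F_i(y_1,\dots,y_i)=\mathbf EF(y_1,\dots,y_i,Z_{i+1},\dots,Z_k)$. Choose $Y_i\in\{Z_i,Z_i'\}$ successively so as to minimize $F_i(Y_1,\dots,Y_{i-1},\cdot)$. By (8), $\exp F_i(Y_1,\dots,Y_i)$ is a supermartingale. Hence $\mathbf Ee^{F(Y)}\le e^{\mathbf EF(Z)}$, and Markov's inequality concludes the proof. □

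**Lemma E.2.** *Let $\xi_1,\dots,\xi_k\in[0,1]$ be adapted, with conditional means $p_i$ given the past. Each of the following holds with probability at least $1-e^{-L}$:*
$$(1-e^{-1})\sum_ip_i\le\sum_i\xi_i+L,\qquad\sum_i\xi_i\le(e-1)\sum_ip_i+L.$$

*Proof.* By convexity, the conditional mean of $e^{t\xi_i}$ is at most $\exp((e^t-1)p_i)$. Apply Markov's inequality to the supermartingale $\exp\sum_i(t\xi_i-(e^t-1)p_i)$ with $t=-1$ and with $t=1$. □

The last lemma recalls symmetrization with contraction, and Bousquet's inequality (Boucheron et al. 2013, Lemma 11.4 and Theorems 11.6 and 12.5).

**Lemma E.3.** *Let $Y_1,\dots,Y_k$ be i.i.d. from $\rho$. Let $\mathcal F$ be a countable class of measurable functions with $|f|\le D$ and $\int f^2d\rho\le v$, and put $S=\sup_{f\in\mathcal F}\big(\int|f|\,d\rho-\frac1k\sum_i|f(Y_i)|\big)$.*

*(a) With independent uniform signs $s_i$, we have $\mathbf ES\le\frac2k\mathbf E\sup_{f\in\mathcal F}\sum_is_if(Y_i)$.*

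*(b) With probability at least $1-e^{-L}$,*
$$S\le\mathbf ES+\sqrt{\frac{2L(v+2D\,\mathbf ES)}{k}}+\frac{DL}{3k}.$$
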